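\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\BC{\mathcal{B}}
\def\E{\mathbf{E}}
\def\R{\mathbf{R}}
\def\Sy{\mathbf{S}}
\def\1{\mathbf{1}}
\def\pa{\partial}
\def\ep{\epsilon}
\def\de{\delta}
\def\ga{\gamma}
\def\ka{\varkappa}
\def\la{\lambda}
\def\si{\sigma}
\def\om{\omega}
\def\Om{\Omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Which nonlinear Black-Scholes equations emerge from a game:
the exact number of traded securities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When Nature picks price jumps from the same compact set at every step, the hedge
price of an option on $J$ stocks converges, under diffusive scaling, to the
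solution of a Black-Scholes-Barenblatt equation. We ask which of these equations,
each specified by a constant compact convex set of covariance matrices, arise in
this way. All of them do if the investor can trade $J(J-1)/2$ suitably chosen
auxiliary securities. With any smaller number only a nowhere dense family arises,
even if only convex payoffs are to be priced. The model with volatility bands and
unrestricted correlations of $J\ge2$ stocks needs exactly $J-2$ auxiliary
securities. With no auxiliary securities, the Hamiltonian of every such equation
can be matched on non-negative definite matrices up to a factor of order
$\sqrt J$, and this order cannot be improved.
\end{abstract}

\section{Introduction}
\label{secintr}

In Kolokoltsov's approach to rainbow options \cite{Ko}, a model of the market is
just a set of eligible price jumps. Risk neutral laws appear when the minimax
problem of the investor is solved, and in the continuous time limit their
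covariance matrices become the coefficients of a nonlinear Black-Scholes
equation. For $J$ stocks, in discounted prices, this equation has the form
\begin{equation}
\label{eqBSB}
\frac{\pa f}{\pa t}+\frac12\max_{C\in\Sigma}\sum_{i,j=1}^J
C_{ij}z^iz^j\frac{\pa^2f}{\pa z^i\pa z^j}=0 .
\end{equation}
It is also the Black-Scholes-Barenblatt equation of the theory of uncertain
volatility. There, however, the compact convex set $\Sigma$ of covariance
matrices is postulated, and any such set is allowed. In the game, $\Sigma$ has to
emerge from the jumps. We study the resulting inverse problem: which sets
$\Sigma$ can emerge?

The answer depends on how many securities are traded. Suppose that, besides the
$J$ stocks entering the payoff, the investor can hedge with $m$ auxiliary
securities, and that we are free to design the set of joint jumps. Our main
result is that there is a sharp threshold at
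\[
m=\frac{J(J-1)}2 .
\]
With this number of auxiliary securities, every equation \eqref{eqBSB} is the
limit of an explicit game. With fewer, the sets $\Sigma$ that can be obtained, or
even approximated, are nowhere dense, and this remains true if the equation has
to be reproduced only on convex functions. In particular, the original game
($m=0$) yields every equation for one stock, but only a nowhere dense family for
two or more.

Two further results complement this one. The model in which each of $J\ge2$
volatilities lies in a band, and nothing is known about correlations, requires
exactly $J-2$ auxiliary securities. Moreover, the error caused by a shortage of
securities is large. If $m$ is at most a constant multiple of $J$, then for the
worst $\Sigma$ the best game reproduces the second order term of \eqref{eqBSB} on
convex functions up to a factor of exact order $\sqrt J$. This corresponds to a
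factor of order $J^{1/4}$ in volatility. To keep the factor bounded for all
$\Sigma$, one needs $m$ of order $J^2$.

These statements have some limitations. As in the continuous time limit of
\cite{Ko}, the jump set does not depend on time or on earlier moves, and we say
nothing about games in which it does. The necessity of $J(J-1)/2$ securities is
proved by counting, so it supplies an open dense family of examples but no
explicit one. Finally, we do not determine the order of the error factor when $m$
lies strictly between the orders $J$ and $J^2$.

The paper is arranged in the following way. Section \ref{secgame} describes the
game and reduces our question to one about second moments of risk neutral laws.
Section \ref{secall} constructs a game for an arbitrary equation, and Section
\ref{seclower} proves that the number of securities used there is minimal.
Section \ref{seccorr} treats unknown correlations. Section \ref{secdist} deals
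with approximate representations.

Let us turn to related work. Equation \eqref{eqBSB} was brought into finance by
Avellaneda, Levy and Par\'as \cite{ALP} and Lyons \cite{Ly}; for several stocks
see also Gozzi and Vargiolu \cite{GV}. The passage from a jump set to an equation
is derived heuristically in \cite{Ko}. For finite jump sets it is proved by
Nakajima, Kumon, Takemura and Takeuchi \cite{NKTT} for one stock and by Matsuda
and Takemura \cite{MT} for several. The formulas of \cite{NKTT} for the extreme
variances answer our question when $J=1$. We know of no earlier treatment of the
inverse problem for $J\ge2$. Dolinsky, Nutz and Soner \cite{DNS} approximate a
general $\Sigma$ in discrete time, but they do so by constraining the martingale
laws themselves.

The use of an additional security to remove probabilistic assumptions goes back
to Shafer and Vovk \cite{ShV}, who obtain the Black-Scholes formula from a game
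with a traded claim on squared returns. The closest predecessor of our positive
result is the deterministic game of Kohn and Serfaty \cite{KS} for fully
nonlinear parabolic equations, in which one player chooses a vector and a
symmetric matrix at each step. Their class of equations is much wider than ours.
For \eqref{eqBSB}, choosing this matrix amounts to trading $J(J+1)/2$ auxiliary
securities. We show that $J$ of them can be dispensed with, and no more.

Ruling out a representation by comparing metric entropies is the method of
Vitushkin and Kolmogorov, see \cite{KT}. The estimates for convex sets that we
use are due to Dudley \cite{Du} and Bronshtein and Ivanov \cite{BI}. A doubly
exponential count similar to that of Section \ref{secdist} appears, for normed
spaces, in Pisier \cite{Pi}. The difficulty specific to our problem is that jump
sets obey no a priori bounds: jumps may be arbitrarily large, and the origin may
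be arbitrarily close to the boundary of their convex hull. Our own constructions
exploit this freedom, so the lower bounds have to allow for it.

{\bf Notations.} We write $\Sy$ for the space of symmetric $J\times J$ matrices,
with scalar product $(A,C)=\tr AC$, and $\Sy_+$ for the cone of non-negative
definite matrices, which defines the order on $\Sy$. Euclidean norms of vectors
and matrices are denoted by $|\cdot|$, Euclidean unit balls by $B$, and the
coordinate-wise product of vectors by $\circ$. Coordinates carry upper indices,
$e_i$ are the basis vectors, and $\1=(1,\dots,1)$. Distances between compact sets
are Hausdorff distances.

\section{The game and its continuous time limit}
\label{secgame}

Consider $J$ stocks and $m$ auxiliary securities, and put $d=J+m$. All prices are
discounted. Points of $\R^d$ are written as $x=(\xi,\eta)$ with $\xi\in\R^J$ and
$\eta\in\R^m$. A {\it jump set} is a compact set $K\subset\R^d$ such that the
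origin lies in the relative interior of $\conv K$. This condition expresses the
absence of arbitrage. We do not require $K$ to span $\R^d$, so $m$ can always be
increased by appending zero coordinates.

In each period of small length $\tau$ the investor chooses a portfolio, Nature
chooses $x\in K$, and the $i$th price is multiplied by $1+\sqrt\tau x^i$. If the
amount held in the $i$th security is $\ga^i/\sqrt\tau$, the capital changes by
$(\ga,x)$. The payoff $f$ is a continuous function of the $J$ stock prices. By
backward induction, as in \cite{Ko}, its hedge price in the $n$-step game is
$\BC_\tau^nf$, where
\[
(\BC_\tau f)(z)=\min_{\ga\in\R^d}\max_{x\in K}
\,[f(z+\sqrt\tau\,\xi\circ z)-(\ga,x)]
\]
is the reduced Bellman operator.

A probability law is called {\it risk neutral} if $\E x=0$. Let $\mathcal P(K)$
be the set of such laws on $K$. The first part of the next statement is standard
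duality; for finite $K$ it is the basic formula of \cite{Ko}.

\begin{prop}
\label{propdual}
(i) If $K$ is a jump set and $\phi$ is continuous on $K$, then
\[
\min_\ga\max_{x\in K}[\phi(x)-(\ga,x)]=\max_{\mu\in\mathcal P(K)}\E_\mu\phi ,
\]
and the minimum is attained.

(ii) Every compact $K$ with $\mathcal P(K)\ne\emptyset$ contains a jump set with
the same risk neutral laws.
\end{prop}

\begin{proof}
(i) The inequality $\ge$ follows by averaging. The function
$\hat\phi(a)=\max\{\E_\mu\phi:\E_\mu x=a\}$ is finite and concave on $\conv K$,
so it has a supergradient $\ga$ at the relative interior point $0$. Then
$\phi(x)\le\hat\phi(x)\le\hat\phi(0)+(\ga,x)$ on $K$.

(ii) If $K$ is not a jump set, some linear form is non-negative and not
identically zero on $K$. All risk neutral laws are concentrated on its kernel.
Intersect $K$ with this kernel and repeat. The dimension of the span drops each
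time, so the process stops.
\end{proof}

By an {\it uncertainty set} we mean a nonempty compact convex set
$\Sigma\subset\Sy_+$. It is determined by its {\it Hamiltonian}
$G_\Sigma(A)=\max_{C\in\Sigma}(A,C)$, $A\in\Sy$. A jump set generates the
uncertainty set
\[
\Sigma(K)=\{\E_\mu\,\xi\xi^T:\ \mu\in\mathcal P(K)\},
\]
whose Hamiltonian is, by Proposition \ref{propdual},
\begin{equation}
\label{eqGK}
G_K(A)=\min_{\ga}\max_{x\in K}\,[(A\xi,\xi)-(\ga,x)].
\end{equation}
Note that $G_{\la K}=\la^2G_K$ for $\la>0$. The link with \eqref{eqBSB} is a
direct consequence of Peng's central limit theorem.

\begin{prop}
\label{proplimit}
Let $K$ be a jump set, and let $f$ be bounded and Lipschitz as a function of
$y=(\log z^1,\dots,\log z^J)$. Then $\BC^n_{T/n}f$ converges pointwise to the
value at time $0$ of the viscosity solution of \eqref{eqBSB} with
$\Sigma=\Sigma(K)$ and with terminal value $f$ at time $T$.
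\end{prop}

\begin{proof}
Theorem 5.1 and Corollary 4.10 of \cite{Pe} give the following. Let $(X_k,Y_k)$
be bounded, independent and identically distributed under a sublinear expectation
$\hat\E$, with $\hat\E X_1=\hat\E(-X_1)=0$, and let $\psi$ be bounded and
Lipschitz. Then $\hat\E\psi(y+\sum_{k\le n}(X_k/\sqrt n+Y_k/n))\to v(1,y)$, where
$v$ is the viscosity solution of
\[
\pa_sv=\hat\E\,[(Dv,Y_1)+\tfrac12(D^2v\,X_1,X_1)],\qquad v(0,\cdot)=\psi .
\]
Take $\hat\E=\max_{\mu\in\mathcal P(K)}\E_\mu$, $X=\sqrt T\xi$,
$Y=-T\xi\circ\xi/2$ and $\psi(y)=f(z)$. Independence under $\hat\E$ means that
these maxima are iterated, and by Proposition \ref{propdual} this is what
$\BC^n_{T/n}$ does. Along every path, the increment of the logarithmic prices
differs from the sum above by $O(n^{-1/2})$. The equation for $v$ reads
$\pa_sv=\frac T2G_K(D^2v-\diag Dv)$, which is \eqref{eqBSB} in the variables $y$
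and $s=1-t/T$.
\end{proof}

We say that $K$ {\it realizes} $\Sigma$ if $\Sigma(K)=\Sigma$. We say that it
realizes $\Sigma$ {\it for convex payoffs} if $G_K=G_\Sigma$ on $\Sy_+$, that is,
if the two equations coincide on convex functions.

\begin{remark}
The values of $G_K$ are visible in prices. Let $f_A(z)=(A(z-\1),z-\1)$, which is
convex for $A\in\Sy_+$, and start from $z_0=\1$. Under any adapted choice of risk
neutral laws, $\E f_A(z_n)=\tau\sum_{k<n}\E(A,D_kC_kD_k)$, where
$C_k\in\Sigma(K)$ and $D_k=\diag z_k$. For $T=n\tau\le1$ we have
$\E|D_k-I|^2=O(T)$. Hence $\BC_\tau^nf_A(\1)=TG_K(A)+O(T^{3/2})$, uniformly in
$n$.
\end{remark}

\section{A game for every equation}
\label{secall}

For one stock, the jumps $\pm\sqrt C$, $C\in\Sigma$, realize $\Sigma$. For two
stocks one can take the jumps
\[
(\xi^1,\ \xi^2,\ \xi^1\xi^2-C_{12}),\qquad (\xi^i)^2=C_{ii},\quad C\in\Sigma .
\]
The sizes of the jumps control the variances, and one auxiliary security controls
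the covariance. All of $\Sigma$ is obtained because two random signs can have any
correlation. This recipe fails for three stocks: three random signs cannot have
all correlations equal to $-1/2$, since their sum never vanishes.

In general we proceed differently. The first row of a covariance matrix is
produced by a single pair of opposite jumps. The remainder is produced by
separate jumps, whose frequency is controlled by the auxiliary securities.

\begin{theorem}
\label{thall}
Every uncertainty set $\Sigma$ is realized by a jump set with $m=J(J-1)/2$. If
$\Sigma$ is a polytope, the jump set can be chosen finite.
\end{theorem}

\begin{proof}
Identify $\R^m$ with the space $\Sy'$ of symmetric matrices whose first row and
column vanish. Every $C\in\Sigma$ can be written as
\begin{equation}
\label{eqschur}
C=vv^T+S,\qquad v\in\R^J,\quad S\in\Sy'\cap\Sy_+ .
\end{equation}
Indeed, take $v=Ce_1/\sqrt{C_{11}}$ if $C_{11}>0$, and $v=0$ otherwise. Fix $M>0$
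with $M^2>\max_{C\in\Sigma}\tr C$, and put $\la(S)=1-M^{-2}\tr S$. Let $K$
consist of the points
\begin{align}
\label{eqfirst}
&\left(\frac v{\sqrt{\la(S)}},\ -\frac S{\la(S)}\right),
&&S\in\Sy'\cap\Sy_+,\quad vv^T+S\in\Sigma,\\
\label{eqsecond}
&(w,\ ww^T), &&w^1=0,\quad |w|=M .
\end{align}
This set is compact, since $\la(S)$ is bounded away from zero.

Given $C\in\Sigma$, decompose it as in \eqref{eqschur}. By the spectral theorem,
$S=\sum_k\alpha_kw_kw_k^T$ with $\alpha_k>0$ and $w_k$ as in \eqref{eqsecond}.
Taking traces gives $\sum_k\alpha_k=1-\la(S)$. Put mass $\la(S)/2$ at each of the
points \eqref{eqfirst} corresponding to $(\pm v,S)$, and mass $\alpha_k/2$ at
each of the points \eqref{eqsecond} corresponding to $\pm w_k$. For this
probability law
\[
\E\xi=0,\qquad \E\eta=-S+S=0,\qquad \E\xi\xi^T=vv^T+S=C .
\]
Thus $\Sigma\subset\Sigma(K)$.

Conversely, let $A\in\Sy$ and $g=G_\Sigma(A)$. Consider the portfolio with the
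gain $\ell(x)=(A,\eta)-gM^{-2}\tr\eta$. At the points \eqref{eqsecond} we have
$(A\xi,\xi)-\ell(x)=g$, and at the points \eqref{eqfirst}
\[
(A\xi,\xi)-\ell(x)=\frac{(A,vv^T+S)-gM^{-2}\tr S}{\la(S)}\le g .
\]
Hence $(A,\E\xi\xi^T)\le G_\Sigma(A)$ for every risk neutral law and every $A$,
so that $\Sigma(K)\subset\Sigma$.

If $\Sigma$ is a polytope, keep only the supports of the laws constructed above
for its vertices. In either case Proposition \ref{propdual}(ii) turns $K$ into a
jump set.
\end{proof}

\section{Minimality of the number of securities}
\label{seclower}

For $A\in\Sy_+$ the expression maximized in \eqref{eqGK} is convex in $x$, so
$G_K(A)$ depends only on $\conv K$. To specify a convex subset of a fixed ball in
$\R^d$ with accuracy $\ep$ takes about $\ep^{-(d-1)/2}$ bits, while uncertainty
sets are convex sets in dimension $J(J+1)/2$. This suggests that we need
$d\ge J(J+1)/2$. To make a proof of it, we show that the same count holds, up to
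logarithms, with no bounds on the jumps or on the portfolios.

We use the theorem of Bronshtein and Ivanov \cite{BI} (see also \cite{Du}): for
small $\de$, a compact convex subset of a $d$-dimensional ball of radius $2$ lies
within distance $\de$ of a polytope with $O(\de^{-(d-1)/2})$ vertices, where the
constant depends only on $d$. Put $\mathcal A=\{A\in\Sy:0\le A\le I\}$.

\begin{prop}
\label{propentropy}
Let $d\ge J\ge2$. There is a constant $c_d$ such that, for all small $\ep>0$, the
jump sets $K\subset\R^d$ with $G_K(I)\le1$ can be divided into at most
\[
\exp\{c_d\,\ep^{-(d-1)/2}\log^2(1/\ep)\}
\]
classes, with $|G_K-G_{K'}|\le\ep$ on $\mathcal A$ whenever $K$ and $K'$ belong
to the same class.
\end{prop}

\begin{proof}
All constants in this proof depend only on $d$.

{\it Step 1: choice of coordinates.} Identify the span of $K$ with $\R^l$ and
multiply $K$ by the cube $[-1,1]^{d-l}$. In this way we may assume that $0$ is an
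interior point of $\conv K\subset\R^d$, provided that $\xi$ is now understood as
a linear function $\xi=Lx$. In this form \eqref{eqGK} is invariant under
invertible linear changes of $x$.

The set
\begin{equation}
\label{eqGamma}
\Gamma=\{\ga:\ 1+(\ga,x)\ge0\ \text{ for all }x\in K\}
\end{equation}
is a convex body containing $0$. By John's theorem we can choose coordinates in
which $b+B\subset\Gamma\subset b+dB$ for some $b$. The second inclusion gives
$|\ga|\le2d$ on $\Gamma$, and the first gives $|x|\le1+(b,x)$ on $K$. After a
further rotation, given by the singular value decomposition of $L$, we have
\[
\xi=U(s\circ x),\qquad |\xi|=|s\circ x|,
\]
where $s\in\R^d$ has non-negative coordinates and $U:\R^d\to\R^J$ is a linear
contraction.

For $A\in\mathcal A$ let $\ga_A$ be a minimizer in \eqref{eqGK}. Since
$0\le G_K(A)\le1$ and
\begin{equation}
\label{eqhedge}
0\le(A\xi,\xi)\le G_K(A)+(\ga_A,x),\qquad x\in K,
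\end{equation}
we have $\ga_A\in\Gamma$. Put $\om=b+\ga_I$. Then $|\om|\le4d$ and
\begin{equation}
\label{eqweight}
w(x):=3+(\om,x)\ge1+|x|+|\xi|^2,\qquad x\in K .
\end{equation}

{\it Step 2: a bounded model of $K$.} For $x\in K$ let $R=R(x)\in\{1,2,4,\dots\}$
be defined by $R^2/4<w(x)\le R^2$, and set
\[
X(x)=(t,p,y)=(R^{-2},\,R^{-2}x,\,R^{-1}\xi)\in\R\times\R^d\times\R^J .
\]
By \eqref{eqweight}, each of the three components has norm at most $1$. Let
$\hat K$ be the closed convex hull of $X(K)$.

Suppose that another jump set $K'$ with $G_{K'}(I)\le1$ has been treated in the
same way, in its own coordinates, and that the distance between $\hat K$ and
$\hat K'$ is at most $8\de$, where $\de$ is small. We claim that
\begin{equation}
\label{eqstab}
|G_K-G_{K'}|=O(\de)\quad\text{on }\mathcal A .
\end{equation}
To see this, use the data of $K$ to define
\[
F(t,p,y)=(Ay,y)-G_K(A)t-(\ga_A,p),\qquad W(t,p,y)=3t+(\om,p).
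\]
On $X(K)$ we have $F\le0$ by \eqref{eqhedge}, and $W\ge1/4$ by the choice of $R$.
As $F$ is convex and $W$ is linear, both inequalities hold on $\hat K$. On the
product of the three unit balls, the Lipschitz constants of $F$ and $W$ are
bounded in terms of $d$. Therefore $F\le c\de$ and $W\ge1/8$ on $\hat K'$, and so
$F\le8c\de W$ there. Evaluating this inequality at the image of $x'\in K'$ and
multiplying by $R(x')^2$, we get
\[
(A\xi',\xi')\le G_K(A)+24c\de+(\ga_A+8c\de\om,x').
\]
Thus $G_{K'}(A)\le G_K(A)+24c\de$, and \eqref{eqstab} follows by symmetry.

{\it Step 3: few scales matter.} For each value of $R$, the corresponding points
$X(x)$ lie in an affine subspace of dimension $d$. Call $R$ critical if
$R\le1/\de$ or if $Rs^j\in[\de,1/\de]$ for some $j$. There are $O(\log(1/\de))$
critical values.

If $R$ is not critical, let $\Lambda=\{j:Rs^j>1/\de\}$, so that $Rs^j<\de$ for
$j\notin\Lambda$. Put $v=R\,s\circ p$. Then $y=Uv$, $|v|=|y|\le1$ and $|p|\le1$.
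It follows that the part of $p$ with indices in $\Lambda$ has norm at most $\de$,
and so does the part of $v$ with indices outside $\Lambda$. Also $t\le\de^2$.
Hence $X(x)$ is within distance $2\de$ of the linear subspace
\[
\{(0,p',Uv'):\ p'\text{ vanishes on }\Lambda,\ v'\text{ vanishes outside }\Lambda\},
\]
whose dimension is at most $d$. There are at most $2^d$ such subspaces.

So $X(K)$ splits into $O(\log(1/\de))$ parts, each of which, after its points are
moved by at most $2\de$, lies in a $d$-dimensional ball of radius $2$. Apply the
Bronshtein-Ivanov theorem to the closed convex hull of each displaced part. Then
move all the resulting vertices to the nearest points of a fixed $\de$-net of the
ball of radius $3$ in $\R^{1+d+J}$, chosen with $O(\de^{-1-2d})$ elements. We
find that $\hat K$ is within distance $4\de$ of the convex hull of
$O(\de^{-(d-1)/2}\log(1/\de))$ points of the net. The logarithm of the number of
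such polytopes is $O(\de^{-(d-1)/2}\log^2(1/\de))$.

Assign one such polytope to each jump set, and put jump sets with the same
polytope in one class. By \eqref{eqstab}, it remains to take for $\de$ a small
constant multiple of $\ep$.
\end{proof}

\begin{theorem}
\label{thlower}
Let $J\ge2$ and $m<J(J-1)/2$. Let $\mathcal R_m$ be the collection of uncertainty
sets $\Sigma$ such that $G_\Sigma$ is a uniform limit on $\mathcal A$ of
Hamiltonians $G_K$ of jump sets $K\subset\R^{J+m}$. Then $\mathcal R_m$ is closed
and nowhere dense in the space of all uncertainty sets. In particular, the sets
realized for convex payoffs with $m$ auxiliary securities are nowhere dense.
\end{theorem}

\begin{proof}
Put $N=J(J+1)/2$, so that $d<N$. Clearly $\mathcal R_m$ is closed. Suppose that
it contains a neighborhood of some $\Sigma_0$. We build many well separated
members of this neighborhood by the usual device of attaching points of a sphere
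(compare \cite{Du}).

Let $C_0$ maximize the trace on $\Sigma_0$, and let $C_1=C_0+hI$ with a small
fixed $h>0$. The matrix $A=I/\sqrt J$ is positive definite and satisfies
$(A,C_1)>G_{\Sigma_0}(A)$. Both properties persist on a cap around this matrix in
the unit sphere of $\Sy$. For small $\rho$, choose $A_1,\dots,A_k$ in this cap at
mutual distances at least $\rho$, with $k\ge c\rho^{-(N-1)}$ and $c>0$
independent of $\rho$. All $A_i$ belong to $\mathcal A$. For
$\Om\subset\{1,\dots,k\}$ put
\[
\Sigma_\Om=\conv\big(\Sigma_0\cup\{C_1+hA_i:\ i\in\Om\}\big).
\]
These uncertainty sets are within distance $h(\sqrt J+1)$ of $\Sigma_0$, so they
belong to $\mathcal R_m$ if $h$ was chosen small enough. Since
$(A_i,A_j)\le1-\rho^2/2$ for $i\ne j$, the number $G_{\Sigma_\Om}(A_i)-(A_i,C_1)$
equals $h$ for $i\in\Om$ and is at most $h(1-\rho^2/2)$ for $i\notin\Om$.

By the definition of $\mathcal R_m$, there are therefore $2^k$ jump sets in
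$\R^d$ whose Hamiltonians differ pairwise by at least $h\rho^2/4$ somewhere on
$\mathcal A$, and whose values at $I$ are bounded independently of $\rho$.
Multiplying all these jump sets by a constant independent of $\rho$, we can apply
Proposition \ref{propentropy} with $\ep$ proportional to $\rho^2$. It yields
\[
\rho^{-(N-1)}=O\big(\rho^{-(d-1)}\log^2(1/\rho)\big),\qquad\rho\to0,
\]
which contradicts $d<N$.
\end{proof}

\begin{corollary}
For every $J\ge1$, the least $m$ that suffices to realize all equations
\eqref{eqBSB} is $J(J-1)/2$. This number is already required by some convex hull
of finitely many positive definite matrices.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thall} and \ref{thlower}, and note that such convex hulls
are dense among uncertainty sets.
\end{proof}

\section{Volatility bands with unknown correlations}
\label{seccorr}

Particular equations may need far fewer securities than typical ones. Consider
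the direct extension of a volatility band to several stocks:
\begin{equation}
\label{eqbands}
\Sigma=\{C\in\Sy_+:\ \underline\si_i^2\le C_{ii}\le\overline\si_i^2,\ i=1,\dots,J\},
\end{equation}
where $0\le\underline\si_i\le\overline\si_i$ and $\overline\si_i>0$. The case of
known volatilities, $\underline\si_i=\overline\si_i$, is included.

\begin{theorem}
\label{thcorr}
Let $J\ge2$. The set \eqref{eqbands} is realized with $m=J-2$. It is not realized
with any smaller $m$, even for convex payoffs.
\end{theorem}

\begin{proof}
Let $K$ consist of the points $(\xi,\eta^3,\dots,\eta^J)$ such that
\[
(\xi^1)^2=a_1,\qquad |\xi|^2=a_1+\dots+a_J,\qquad
\eta^i=(\xi^i)^2-a_i\quad(i\ge3)
\]
for some $a_i\in[\underline\si_i^2,\overline\si_i^2]$. This set is compact, and
the $a_i$ are continuous functions of the point. Under a risk neutral law
$\E(\xi^i)^2=\E a_i$ for $i\ne2$, and the middle equation extends this to $i=2$.
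Hence $\Sigma(K)\subset\Sigma$.

For the converse we use the rank one decomposition of Sturm and Zhang \cite{SZ}.
Let $C\in\Sigma$. If $C=0$, take the unit mass at the origin. Otherwise put
$D=(\tr C)e_1e_1^T-C_{11}I$. The matrix $C^{1/2}DC^{1/2}$ has trace zero, so it
has zero diagonal in some orthonormal basis $u_1,\dots,u_J$. (Choose a unit
vector on which its quadratic form vanishes and continue in the orthogonal
complement.) The vectors $v_k=C^{1/2}u_k$ satisfy
\[
\sum_kv_kv_k^T=C,\qquad (v_k^1)^2\tr C=C_{11}|v_k|^2 .
\]
For $v_k\ne0$, let $\xi$ take each of the values $\pm\sqrt{\tr C}\,v_k/|v_k|$
with probability $|v_k|^2/(2\tr C)$, and let $\eta^i=(\xi^i)^2-C_{ii}$. This is a
risk neutral law on $K$ with $\E\xi\xi^T=C$. By Proposition \ref{propdual}(ii),
the first assertion follows.

Now suppose that $m\le J-3$ and that $G_K=G_\Sigma$ on $\Sy_+$ for a jump set
$K$. Rescaling the coordinates of $\xi$, we may assume that all
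$\overline\si_i=1$. Since $G_K(e_ie_i^T)=1$, there are linear forms $\ell_i$ with
\begin{equation}
\label{eqsquares}
(\xi^i)^2\le1+\ell_i(x),\qquad x\in K,\quad i=1,\dots,J .
\end{equation}
Let $C$ be any correlation matrix. As $(A,C)\le G_K(A)$ for all $A\in\Sy_+$, the
separation theorem gives $C\in\Sigma(K)-\Sy_+$. Thus $C\le C'$ for some
$C'\in\Sigma(K)$. But $C'_{ii}\le1=C_{ii}$, so $C'=C$. Hence there is a risk
neutral law $\mu_C$ with $\E\xi\xi^T=C$. Under this law the two sides of
\eqref{eqsquares} have equal means, so they are equal almost surely.

Consider the vectors $a\in\R^J$ such that $\sum_ia^i=0$ and $\sum_ia^i\ell_i$
does not depend on $\eta$. These are $m+1\le J-2$ linear conditions, so they
define a space $V$ of dimension at least $2$. For $a\in V$ write
$\sum_ia^i\ell_i(x)=(h_a,\xi)$. Then $\sum_ia^i(\xi^i)^2=(h_a,\xi)$ almost surely
under every $\mu_C$.

Take $C=\theta\theta^T$ with $\theta\in\{-1,1\}^J$. Under $\mu_C$ the vector
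$\xi$ is a multiple of $\theta$, and is nonzero with positive probability. The
sum $\sum_ia^i(\xi^i)^2$ then vanishes, and so $(h_a,\theta)=0$. Since $\theta$
is arbitrary, $h_a=0$. Consequently, for every correlation matrix $C$,
\begin{equation}
\label{eqquadrics}
\sum_ia^i(\xi^i)^2=0\quad\text{for all }a\in V,\qquad\mu_C\text{-almost surely}.
\end{equation}

Choose $j\ne k$ such that $a\mapsto(a^j,a^k)$ maps $V$ onto $\R^2$. Consider the
plane of vectors of the form
\[
\xi^j=t,\qquad \xi^k=(s+t)/\sqrt2,\qquad \xi^i=s\quad(i\ne j,k).
\]
Taking $s,t$ uncorrelated with unit variances defines a correlation matrix $C$
whose range is this plane. Under $\mu_C$ the vector $\xi$ lies in the plane, and
\eqref{eqquadrics} becomes
\[
a^j(t^2-s^2)+a^k\big((s+t)^2/2-s^2\big)=0,\qquad a\in V .
\]
Hence $t^2=s^2=(s+t)^2/2$, which forces $s=t=0$. So $\xi=0$ almost surely, a
contradiction.
\end{proof}

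In particular, for three or more stocks, no set of jumps of the stocks alone has
the model \eqref{eqbands} as its limit.

\section{Approximate realization; the size of the error}
\label{secdist}

If $\Sigma$ cannot be realized, one may look for a game that is on the safe side
and overstates the variances as little as possible. Define
\[
\ka(J,m)=\sup_\Sigma\ \inf\{\ka\ge1:\ G_\Sigma\le G_K\le\ka G_\Sigma
\text{ on }\Sy_+\text{ for some jump set }K\subset\R^{J+m}\}.
\]
To bound this quantity from below, we need to count games up to a constant
factor, with good dependence on the dimension. Such counts are easy for convex
bodies with barycenter at the origin. We first show that a change of num\'eraire
reduces every game to this case.

For a convex body $Q\subset\R^l\times\R^J$ with the origin in its interior, put
\[
H_Q(A)=\min_{\ga\in\R^l}\max_{(p,y)\in Q}[(Ay,y)-(\ga,p)] .
\]
This expression increases with $Q$, and $H_{\la Q}=\la^2H_Q$.

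\begin{prop}
\label{propcenter}
Let $K\subset\R^d$ be a jump set whose vectors $\xi$ span $\R^J$. Then there are
$l\le d$ and a convex body $Q\subset\R^l\times\R^J$, invariant under $y\mapsto-y$
and with barycenter at the origin, such that $G_K=H_Q$ on $\Sy_+$.
\end{prop}

\begin{proof}
Identify the span of $K$ with $\R^l$, and define the convex body
$\Gamma\subset\R^l$ by \eqref{eqGamma}. Let $\Theta$ be the set of triples
$(c,\ga,A)$ with $A\in\Sy_+$ and $(A\xi,\xi)\le c+(\ga,x)$ on $K$. Put
\[
\Pi=\{(t,p,y)\in\R\times\R^l\times\R^J:\ (Ay,y)\le ct+(\ga,p)
\text{ for all }(c,\ga,A)\in\Theta\}.
\]
This set is closed and convex. It is invariant under $y\mapsto-y$ and under
\begin{equation}
\label{eqscaling}
(t,p,y)\mapsto(\la t,\la p,\sqrt\la\,y),\qquad\la>0 .
\end{equation}
It contains the origin and the points $(1,x,\pm\xi)$, $x\in K$. These points span
the whole space, so $\Pi$ has interior points. The triples with $A=0$ show that
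$t\ge0$ and $p\in t\conv K$ on $\Pi$. The triple $(\max_K|\xi|^2,0,I)$ shows that
$|y|^2\le t\max_K|\xi|^2$.

If $b$ is an interior point of $\Gamma$, then $w(x)=1+(b,x)$ has a positive
minimum on $K$. Consequently
\[
Q_b=\{(p,y):\ (1-(b,p),p,y)\in\Pi\}
\]
is compact and convex, and it has positive volume by \eqref{eqscaling}. For
$(c,\ga,A)\in\Theta$ we have $(Ay,y)\le c+(\ga-cb,p)$ on $Q_b$. Conversely, $Q_b$
contains the points $(x/w(x),\xi/\sqrt{w(x)})$, $x\in K$. So an inequality
$(Ay,y)\le c+(\ga,p)$ on $Q_b$ implies $(A\xi,\xi)\le c+(\ga+cb,x)$ on $K$. The
minimax expressions defining $H_{Q_b}$ and $G_K$ therefore agree on $\Sy_+$.

To choose $b$, consider the following analog of the Koszul-Vinberg characteristic
function of a cone:
\[
\Phi(b)=\int_\Pi e^{-t-(b,p)}\,dt\,dp\,dy,\qquad b\in\Gamma .
\]
By the above bounds on $p$ and $y$, it is finite and differentiable in the
interior of $\Gamma$. If $b$ is a boundary point, then $1+(b,x_0)=0$ for some
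$x_0\in K$. Translation by a positive multiple of $(1,x_0,0)$ maps $\Pi$ into
itself and preserves the integrand, so $\Phi(b)=\infty$. By Fatou's lemma $\Phi$
is lower semicontinuous. Hence it attains its minimum at an interior point $b$,
where its gradient vanishes. Slicing $\Pi$ by the values $\la$ of $t+(b,p)$ and
using \eqref{eqscaling}, we obtain
\[
0=\int_\Pi p\,e^{-t-(b,p)}\,dt\,dp\,dy
=\int_0^\infty\la^{1+l+J/2}e^{-\la}\,d\la\int_{Q_b}p\,dp\,dy .
\]
Together with the symmetry in $y$, this says that $Q=Q_b$ has barycenter $0$.
\end{proof}

We shall use two facts about a convex body $Q\subset\R^n$ with barycenter $0$ and
its symmetric part $Z=Q\cap(-Q)$:
\begin{equation}
\label{eqMP}
Q\subset nZ,\qquad \vol Q\le2^n\vol Z .
\end{equation}
The first is the classical Minkowski-Radon inclusion $-Q\subset nQ$. The second
is due to Milman and Pajor \cite{MP}.

\begin{prop}
\label{propcoarse}
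There is an absolute constant $c_0$ with the following property. The jump sets
$K\subset\R^d$ satisfying
\begin{equation}
\label{eqnorm}
1/J\le G_K(uu^T)\le J\quad\text{for all unit vectors }u\in\R^J
\end{equation}
can be divided into at most $\exp(e^{c_0d})$ classes, with
$G_K\le\frac{25}4G_{K'}$ on $\Sy_+$ whenever $K$ and $K'$ belong to the same
class.
\end{prop}

\begin{proof}
By \eqref{eqnorm} the vectors $\xi$ span $\R^J$. Take $Q$ from Proposition
\ref{propcenter}, and put $n=l+J\le2d$ and $Z=Q\cap(-Q)$. The body $Z$ is
invariant under changing the sign of $p$ or of $y$. Hence its sections
$Z_1\subset\R^l$ and $Z_2\subset\R^J$ by the two coordinate subspaces satisfy
\[
\tfrac12(Z_1\times Z_2)\subset Z\subset Z_1\times Z_2 .
\]
A linear change of $p$ does not affect $H_Q$, so by John's theorem we may assume
that $B\subset Z_1\subset\sqrt l\,B$. If $h$ is the support function of $Z_2$,
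then $h(u)^2\le H_Q(uu^T)\le n^2h(u)^2$ by \eqref{eqMP}. So \eqref{eqnorm} gives
$(n\sqrt J)^{-1}B\subset Z_2\subset\sqrt JB$. Altogether,
\[
(2n^2)^{-1}B\subset Z\subset Q\subset n^2B .
\]

Choose a maximal set $\mathcal N\subset Q$ in which differences of distinct
points lie outside $Z/4$. Then $Q\subset\mathcal N+Z/4$. The bodies $a+Z/8$,
$a\in\mathcal N$, are disjoint and lie in $\frac98Q$, so $\mathcal N$ has at most
$18^n$ points by \eqref{eqMP}.

Fix, independently of $K$, a $(8n^2)^{-1}$-net of $n^2B$ with at most
$(1+16n^4)^n$ elements. Replace each point of $\mathcal N$ by a nearest point of
this net, and let $P$ be the convex hull of the new points. Each displacement
lies in $Z/4$. Hence $P\subset\frac54Q$ and $Q\subset P+\frac12Q$. Comparing
support functions, we see that the last inclusion gives $Q\subset2P$.

Classify the jump sets by the pair $(l,P)$. Within a class $Q\subset\frac52Q'$,
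and so $G_K\le\frac{25}4G_{K'}$ on $\Sy_+$. The number of classes is at most
$\sum_{n\le2d}(1+16n^4)^{n18^n}$, which does not exceed $\exp(e^{c_0d})$ for a
suitable $c_0$.
\end{proof}

\begin{theorem}
\label{thdist}
There is an absolute constant $c>0$ such that, for all $J\ge1$ and $m\ge0$,
\[
\frac{cJ}{\sqrt{J+m}}\le\ka(J,m)\le4\sqrt J .
\]
In particular, $\ka(J,m)$ is of exact order $\sqrt J$ if $m=O(J)$, and it can
remain bounded as $J\to\infty$ only if $m$ is at least of order $J^2$.
\end{theorem}

\begin{proof}
{\it The lower bound.} Suppose that $\ka(J,m)<J/(32r)$ for a positive integer
$r$. In particular, $J>32r$. We shall show that $r\le c_1\sqrt d$ with an
absolute constant $c_1$. Applied to $r=\lfloor c_1\sqrt d\rfloor+1$, this gives
the lower bound.

We first find many weakly overlapping projections. If $O$ is Haar distributed on
$SO(J)$ and $\phi$ is $1$-Lipschitz with respect to $|\cdot|$, then
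$\phi(O)\ge\E\phi(O)+t$ with probability at most $\exp\{-(J-2)t^2/24\}$, see
\cite[Theorem 5.17]{Me}. For orthogonal projections $P,P_0$ of rank $r$, apply
this to $\phi(O)=|POP_0|$. We have $\phi(O)^2=(P,OP_0O^T)$ and
$\E\phi(O)^2=r^2/J$. Taking $t=r/\sqrt J$, we see that $(P,OP_0O^T)>4r^2/J$ with
probability at most $e^{-r^2/48}$. By the union bound we can therefore choose,
one after another, $k\ge e^{r^2/48}$ orthogonal projections $P_1,\dots,P_k$ of
rank $r$ with $(P_i,P_j)\le4r^2/J$ for $i\ne j$.

For $\Om\subset\{1,\dots,k\}$ let
\[
\Sigma_\Om=\conv\big(\{I/J\}\cup\{P_i/r:\ i\in\Om\}\big).
\]
Its Hamiltonian lies between $1/J$ and $1$ at the matrices $uu^T$, $|u|=1$. At
$P_i$ it equals $1$ if $i\in\Om$, and is at most $4r/J$ otherwise. By our
assumption there are jump sets $K_\Om\subset\R^d$ with
\[
G_{\Sigma_\Om}\le G_{K_\Om}\le\frac J{32r}G_{\Sigma_\Om}\quad\text{on }\Sy_+ .
\]
They satisfy \eqref{eqnorm}, and $G_{K_\Om}(P_i)$ is at least $1$ for $i\in\Om$
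and at most $1/8$ for $i\notin\Om$. Since $8>25/4$, they belong to different
classes of Proposition \ref{propcoarse}. Thus $2^k\le\exp(e^{c_0d})$, which
implies $r\le c_1\sqrt d$.

{\it The upper bound.} It suffices to consider $m=0$. Restricting the jumps to
the span of the ranges of the matrices in $\Sigma$, we may assume that $\Sigma$
contains a positive definite matrix. If this span has dimension at most one,
$\Sigma$ is realized exactly, so let $J\ge2$. After a linear change of $\xi$, the
determinant attains its maximum over $\Sigma$ at $I$. Differentiating
$\det(I+t(C-I))$ at $t=0$ gives $\tr C\le J$ for all $C\in\Sigma$.

The set $V=\{v:\ vv^T\le C\text{ for some }C\in\Sigma\}$ is compact, convex and
symmetric, and contains $B$. For $A\in\Sy_+$ put
\[
g(A)=\max_{v\in V}(Av,v),\qquad F(A)=(A,I')+g(A),\qquad I'=I-e_1e_1^T .
\]
Then $F\le2G_\Sigma$. Also $\tr A\le F(A)$, since $e_1\in V$. A matrix
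$C\in\Sigma$ has at most $\sqrt J$ eigenvalues exceeding $\sqrt J$, and each of
the corresponding terms in its spectral decomposition has the form $vv^T$ with
$v\in V$. The sum of the other terms is at most $\sqrt JI$. Hence
$(A,C)\le\sqrt J(g(A)+\tr A)$, and
\begin{equation}
\label{eqsandwich}
G_\Sigma\le2\sqrt JF\le4\sqrt JG_\Sigma\quad\text{on }\Sy_+ .
\end{equation}

It remains to approximate $F$ by games without auxiliary securities. Choose a
finite set $V'\subset V\cap\{v^1>0\}$ such that $V'\cup(-V')$ is $\ep$-dense in
$V$. Let $\Delta\subset\R^{J-1}$ be the set of $J$ vertices of a regular simplex
whose uniform law has mean zero and identity covariance. For large $M$ put
\[
K_M=\{(-1/M,s):\ s\in\Delta\}\cup\{Mv^1v:\ v\in V'\}\subset\R^J .
\]
Consider a law with total mass $q$ on the first group of points and with mass
$\la_v/(Mv^1)^2$ at $Mv^1v$. The condition $\E\xi^1=0$ reads $\sum_v\la_v=q$.
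Under this condition $q=1-O(M^{-2})$, and the second group contributes $O(1/M)$
to the mean and exactly $\sum_v\la_vvv^T$ to the second moments. The remaining
conditions $\E\xi^i=0$ then determine the weights on $\Delta$ uniquely, and these
weights are $1/J+O(1/M)$. In particular they are positive for large $M$, so that
$(\la_v/q)$ can be any probability vector on $V'$. It follows that $K_M$ carries
a risk neutral law with full support, so it is a jump set, and that
\[
\Sigma(K_M)\to I'+\conv\{vv^T:\ v\in V'\},\qquad M\to\infty .
\]
Since $F(A)\ge\tr A\ge|A|$, we can make $G_{K_M}/F$ uniformly as close to $1$ as
we wish on $\Sy_+\setminus\{0\}$, by taking $\ep$ small and then $M$ large.
Rescaling $K_M$ and using \eqref{eqsandwich} completes the proof.
\end{proof}

\end{document}
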